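# On index rules with limited memory in parametric quadratic programming

Claude

*Autonomous unpublished manuscript*

## Abstract

At a degenerate critical value of a parametric convex quadratic program, the next set of active constraints is sought by adding and deleting constraints. We study methods that give additions priority and delete one constraint at a time. The deleted constraint is chosen from the indices of the negative multipliers, using random numbers and $S$ bits of memory, but without sight of the data or of the current set.

For fixed $0<\eta\le 3/8$ and $S\le m^{1/2-\eta}$ we construct a problem with $m$ nonnegativity constraints, a singular positive semidefinite matrix, and rational data of polynomial length. If its constraints are numbered at random, every such method needs $2^{\Omega(m^{\eta/3})}$ deletions at one critical value with probability tending to one, however the additions are chosen. With knowledge of the data, $m$ deletions suffice. Under the same restrictions on the rule, the bound holds for primal active set methods, and for dual active set methods on strictly convex problems.

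AMS Subject Classification: 90C31, 90C20, 90C60

Key Words: Parametric programming, Quadratic programming, Degeneracy, Pivot rules, Lower bounds

## Significance and explanation

When many multipliers vanish at the same parameter value, a parametric algorithm must decide which constraint to release. Taking the smallest index is simple, but it can be slow. One might hope to avoid this by rotating the order of the indices, choosing at random, or keeping a short list of recent decisions. Lower bounds for such proposals have mostly been proved one rule at a time.

We show that one family of problems defeats all of them, for any rule that sees only the indices of the candidates and remembers at most $m^{1/2-\eta}$ bits. A short route to the correct set exists, but the rule cannot retain enough information to follow it.

## 1. Introduction

Ritter [13] treats the problem

$$\min\{(c+tq)'x+\tfrac12x'Cx \mid Ax\le b+tp\},$$

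with $C$ positive semidefinite, by maintaining a selected set of active constraints. At a degenerate critical value he changes this set according to two principles. Additions come before deletions, and the candidate with the smallest index is taken, as in Bland's rule [4]. He gives no polynomial bound on the number of intermediate sets. We ask whether a better selection among the indices could provide one.

The answer is negative for every rule, deterministic or randomized, that obeys the first principle, chooses single deletions from the index set of the negative multipliers, and has at most $m^{1/2-\eta}$ bits of memory. The rule may use unlimited computation, and the additions may be chosen with full knowledge of the problem. Apart from the numbering of its constraints, the hard problem is the same for all these rules.

For the simplex method, superpolynomial bounds are known for particular randomized rules [8, 9] and for Cunningham's cyclic rule [1]. For Wolfe's quadratic programming method, see De Loera, Haddock and Rademacher [5], and the simulation of simplex runs by Disser and Mosis [7]. The closest earlier result is that of Disser, Loho, Maat and Mosis [6]. It covers classes of deterministic simplex rules that use rankings of the improving steps and have no memory or a limited number of memory states. Our class includes randomized rules, arbitrary use of the indices themselves, and $2^{m^{1/2-\eta}}$ memory states. Our problems are quadratic, however, and we prove nothing for $C=0$.

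The bound for all rules in [2] concerns maximization of a convex function. The query bound in [16] concerns abstract cube orientations, which need not come from a quadratic program. In the positive direction, [3] shows that linearly many degenerate simplex pivots suffice from a suitable basis when the next shadow edge is known.

The construction uses three earlier ideas. One is to run a smaller problem twice with a reset in between, as in [5]. The second is to let steps at lower levels destroy unfinished progress at higher levels, as in Matoušek and Szabó [12] and in [8]. The third is the amplification of probabilities by relay networks, due to Moore and Shannon [14], in the form used by Valiant [15]. Here such networks are built into the objective function, so that between two resets every rule behaves like a uniformly random choice.

Section 2 defines the rules and collects the facts about networks. Section 3 constructs a small problem with a long sequence of active sets in which no candidate survives a step. Section 4 combines the two and proves the theorem.

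## 2. Statement of the problem and preliminary results

It suffices to consider

$$\min\{tq'x+\tfrac12x'Cx\mid x\ge0\},\qquad 0\le t\le 1, \tag{2.1}$$

where $x\in\mathbb R^m$, $C$ is positive semidefinite, and $q$ lies in the range of $C$. For suitable $R$ and $\beta$,

$$f(x):=q'x+\tfrac12x'Cx=\tfrac12\|Rx-\beta\|^2+\text{const}. \tag{2.2}$$

We describe a selected set of constraints by its complement $J$, the set of free variables. Call $J$ *regular* if $f$ has a unique minimizer $h(J)$ subject to $x_i=0$ for $i\notin J$. Put $g(J)=Ch(J)+q$. The solution belonging to $J$ is $th(J)$, with multipliers $tg(J)$. Every regular set is therefore optimal at $t=0$. It is optimal for $t>0$ exactly when both

$$V(J)=\{i\in J\mid h_i(J)<0\}\quad\text{and}\quad D(J)=\{i\notin J\mid g_i(J)<0\}$$

are empty. These are the two critical index sets of [13].

A *run* starts with $J=\emptyset$ and makes steps of the following kinds until $V(J)=D(J)=\emptyset$.

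* An *addition* of constraints removes from $J$ a nonempty set of indices with $h_i(J)\le0$.
* A *deletion* of a constraint inserts one index of $D(J)$ into $J$. It is permitted only if $V(J)=\emptyset$.

Both steps preserve regularity. Indeed, regularity means that the columns of $R$ indexed by $J$ are independent, and $g_l(J)\ne0$ implies that column $l$ is outside their span.

An *index rule with $S$ bits of memory* selects the deletions. It receives $D(J)$, the number of earlier deletions, a word $\sigma\in\{0,1\}^S$, and an unlimited read-only random string $\omega$. It returns an element of $D(J)$ and a new word. Any function of these arguments is allowed. Whenever $V(J)\neq\emptyset$, the word may also be overwritten. The additions and these overwritings may depend on everything, including the data. We speak of a *run of the rule* for any such choices.

Examples are the smallest index in a fixed, random or changing order, a uniformly random candidate, the cyclic rule, and rules keeping a list of $S/\lceil\log_2m\rceil$ indices. On (2.1), the algorithm of [13] performs a run of an index rule. Its exchange step is a deletion followed by the addition of a blocking constraint, for which $h_i\le0$ after the deletion.

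A *network* is a rooted binary tree whose inner nodes are marked *series* or *parallel*. A *flow* assigns a real number to each node. The children of a series node carry the same number as that node, and the numbers of the children of a parallel node add up to that of the node. The *value* of the flow is the number at the root.

Let $J$ be a set of leaves. A leaf is *closed* if it belongs to $J$. A series node is closed if both children are, and a parallel node if at least one child is. The network is closed if its root is. A leaf is *bypassed* if it lies below one child of a parallel node whose other child is closed. We call $J$ *simple* if no parallel node has two closed children. Finally, put

$$\rho(J)=\min\Big\{\sum_{\text{leaves }e\notin J}\xi_e^2\;\Big|\;\xi\text{ is a flow of value }1\Big\}. \tag{2.3}$$

**Lemma 1**

Consider a network with $n$ leaves.

i) If it is closed, then $\rho(J)=0$. Otherwise $\rho(J)\ge1/n$.

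ii) If $J$ is simple, (2.3) has a unique minimizer $\gamma(J)$. This flow is nonnegative and vanishes on exactly the bypassed leaves. The network is closed if and only if all leaves outside $J$ are bypassed. If $J\neq\emptyset$, some leaf of $J$ is not bypassed.

iii) A simple set remains simple when leaves are removed, or when one leaf that is not bypassed is inserted.

iv) Let $J\subseteq U$. A flow that is optimal in (2.3) for one of these sets and vanishes on $U\setminus J$ is optimal for the other. In that case $\rho(J)=\rho(U)$.

*Proof:*

At a leaf, $\rho$ is $0$ or $1$. At a series node it is $\rho_1+\rho_2$. At a parallel node it is the minimum of $\rho_1\lambda^2+\rho_2(1-\lambda)^2$ over $\lambda$. This is zero if a child is closed, and otherwise $1/\rho=1/\rho_1+1/\rho_2$. Induction gives i).

If $J$ is simple, then $\rho_1+\rho_2>0$ at each parallel node. Its first child receives the uniquely determined share $\rho_2/(\rho_1+\rho_2)$, which vanishes exactly when the second child is closed. This proves ii) except for its last sentence. For that sentence, descend from the root through nodes having a leaf of $J$ below them, and take the closed child of a parallel node whenever there is one.

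If inserting $e$ gives a parallel node two closed children, then the child not containing $e$ was already closed, so $e$ was bypassed. This proves iii).

A flow $\gamma$ of value $1$ is optimal for $J$ exactly when $\sum_{e\notin J}\gamma_e\xi_e=0$ for all flows $\xi$ of value $0$. If $\gamma$ vanishes on $U\setminus J$, this condition and the objective value are the same for $J$ and $U$. ∎

Now give the leaves independent exponential random times $X_e$ of mean $1$. A network is *closed at time $\theta$* if it is closed for the set $\{e\mid X_e\le\theta\}$.

**Lemma 2**

For all integers $L,s\ge1$ there are networks $N_0,\dots,N_L$, each with at most $c_1L^5s^2$ leaves, and times $\theta_0,\dots,\theta_L$ such that

$$\Pr[N_p\text{ is not closed at time }\theta_p]\le2^{-s},\qquad \Pr[N_r\text{ is closed at time }\theta_p]\le2^{-s}\quad(r>p).$$

Here $c_1$ is an absolute constant.

*Proof:*

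Join four copies of a network as two series pairs in parallel. This changes a closing probability $\lambda$ into $\varphi(\lambda)=2\lambda^2-\lambda^4$. The function $\varphi$ is increasing on $[0,1]$, and

$$\varphi(\lambda)-\lambda=\lambda(1-\lambda)(\lambda^2+\lambda-1).$$

Its iterates therefore move away from $\alpha=(\sqrt5-1)/2$ towards $0$ or $1$. Since $\varphi'(\alpha)=4\alpha^2>\sqrt2$, each iteration multiplies the distance from $\alpha$ by at least $\sqrt2$ within a fixed neighbourhood of $\alpha$.

Suppose $|\lambda-\alpha|\ge c_0/L$ for a constant $c_0>0$. After $2\log_2L+O(1)$ iterations, the distance $d$ from the corresponding endpoint is at most $1/8$. A further iteration gives a distance $d^+$ with $4d^+\le(4d)^2$. Hence $2\log_2L+\log_2s+O(1)$ iterations give $d\le2^{-s}$. They multiply the number of leaves by $O(L^4s^2)$.

To obtain $N_p$, apply these iterations to $n_p=L+1-p$ leaves in parallel. The initial closing probability at time $\theta$ is $1-e^{-n_p\theta}$. Put $\theta_*=-\ln(1-\alpha)$ and $\theta_p=\theta_*/(n_p-\frac12)$. For $r>p$,

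$$n_p\theta_p\ge\theta_*\Big(1+\frac1{2L+1}\Big),\qquad n_r\theta_p\le\theta_*\Big(1-\frac1{2L+1}\Big).$$

The initial probabilities thus lie on the required sides of $\alpha$, at distance at least $c_0/L$ for an absolute $c_0$. ∎

## 3. Properties of an auxiliary quadratic function

We start from the strictly convex function

$$\psi(u,v,w)=u^2+v^2+\tfrac12w^2-uv-vw-8u+v+w.$$

Its minimizers over the first $0,1,2,3$ coordinates, the others being zero, are

$$y^0=(0,0,0),\quad y^1=(4,0,0),\quad y^2=(5,2,0),\quad y^3=(6,4,3).$$

Its gradients at these points are, respectively,

$$(-8,1,1),\quad(0,-3,1),\quad(0,0,-1),\quad(0,0,0). \tag{3.1}$$

Fix $L\ge1$. We introduce at most $4L+1$ variables, divided into levels $0,\dots,L$, and denote their vector by $z$.

Level $0$ has one variable $u_0$, and we put $v_0=w_0=0$. Level $p\ge1$ has variables $a_p,b_p,v_p$. If $p$ is odd, it has a further variable $w_p$, and we put $\ell_p=3$. If $p$ is even, we put $w_p=0$ and $\ell_p=2$. For a small $\varepsilon>0$ write

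$$u_p=a_p+b_p,\quad \delta_p=10\varepsilon^{-2p}(a_p-b_p)\quad(p\ge1),\qquad y_p=(u_p,v_p,w_p)\quad(p\geq0).$$

The $y_p$ and $\delta_p$ form a second system of coordinates for $z$.

For $p\ge1$ define linear functions $\mu_p,\chi_p$ on the span of $y^1,\dots,y^{\ell_p}$ by

$$\mu_p(y^i)=1\ \ (1\le i<\ell_p),\qquad\mu_p(y^{\ell_p})=0,\qquad\chi_p(y^i)=(-1)^i-(-1)^p\ \ (1\le i\le\ell_p).$$

Note that $\chi_p(y^{\ell_p})=0$. Set

$$\tau_p=\sum_{r>p}\mu_r(y_r),\qquad\nu_1=\tfrac12u_0-1,\qquad\nu_{p+1}=2\delta_p-\nu_p+\chi_p(y_p).$$

Thus $\tau_p$ depends only on the levels above $p$, and $\nu_p$ only on those below $p$. If all coordinates below level $p$ vanish, then $\nu_p=(-1)^p$. The auxiliary function is

$$\Phi(z)=\sum_{p=0}^L\varepsilon^{-p}\big[\psi(y_p)+20\tau_p(u_p+v_p+w_p)\big]+\frac12\sum_{p=1}^L\varepsilon^{p}(\delta_p-\nu_p)^2. \tag{3.2}$$

The terms with $\tau_p$ will reset the lower levels. The sign of $\nu_p$ will change at every step below level $p$, so that $a_p$ and $b_p$ take turns as candidates.

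For a variable $k$ of level $p$, differentiation gives $\varepsilon^p\partial_k\Phi=G_k+O(\varepsilon)$. Here $O(\varepsilon)$ denotes an affine function of $(y,\delta)$ with coefficients of order $\varepsilon$, and

$$\begin{aligned}
G_{a_p}&=\psi_u(y_p)+20\tau_p+10(\delta_p-\nu_p), & G_{v_p}&=\psi_v(y_p)+20\tau_p,\\
G_{b_p}&=\psi_u(y_p)+20\tau_p-10(\delta_p-\nu_p), & G_{w_p}&=\psi_w(y_p)+20\tau_p,\\
G_{u_0}&=\psi_u(y_0)+20\tau_0.
\end{aligned} \tag{3.3}$$

For a set $B$ of variables, the *limit system* in the unknowns $(y,\delta)$ consists of these equations:

* $G_k=0$ for $k\in B$;
* each of $u_0,v_p,w_p$ that is not in $B$ is zero;
* for $p\ge1$, $u_p=0$ unless both $a_p,b_p\in B$, and $\delta_p=0$ if neither is in $B$.

This system has a unique solution. From the highest level downwards, $y_p$ is the minimizer of $\psi+20\tau_p(u+v+w)$ over the coordinates not set to zero. The $\delta_p$ are then determined from the lowest level upwards.

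For $k\in B$ we read off a number $\zeta_k$ from this solution. If $k$ is $u_0$, $v_p$ or $w_p$, it is the value of that coordinate. If both $a_p,b_p\in B$, it is $u_p$ for both. If only $a_p\in B$ it is $\delta_p$, and if only $b_p\in B$ it is $-\delta_p$.

Let $z(B)$ denote the minimizer of $\Phi$ subject to $z_k=0$ for $k\notin B$.

**Lemma 3**

There is a rational $\varepsilon>0$, of length polynomial in $L$, for which $\Phi$ is strictly convex and the following holds for every $B$. For $k\in B$ with $\zeta_k\neq0$, the number $z_k(B)$ has the sign of $\zeta_k$. For $k\notin B$ with $G_k\ne0$ in the limit system, $\partial_k\Phi(z(B))$ has the sign of $G_k$.

*Proof:*

Substitute $y_p=\varepsilon^{p/2}\tilde y_p$ in the first sum of (3.2). The diagonal blocks of its Hessian become fixed positive definite matrices, and the other blocks tend to zero with $\varepsilon$. So this sum is strictly convex in $y$ for small $\varepsilon$. The second sum is convex, and it is strictly convex in $\delta$ for fixed $y$. Hence $\Phi$ is strictly convex.

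Write the equations for $z(B)$ in the coordinates $(y,\delta)$, with the derivatives scaled as above. The conditions $a_p=b_p=0$ become $u_p=\delta_p=0$. A single one of them becomes $u_p=\pm\varepsilon^{2p}\delta_p/10$. The coefficients converge to those of the nonsingular limit system, so the solutions converge as well. Since

$$a_p,\ b_p=\tfrac12\big(u_p\pm\varepsilon^{2p}\delta_p/10\big),$$

the assertions about signs hold for all sufficiently small $\varepsilon$.

Strict convexity and all these signs are determined by the signs of minors of $(\nabla^2\Phi,\nabla\Phi(0))$. These minors are Laurent polynomials in $\varepsilon$ whose rational coefficients have length polynomial in $L$. By Cauchy's bound on roots, their signs are constant on an interval $(0,2^{-\mathrm{poly}(L)}]$. ∎

We fix this $\varepsilon$.

**Lemma 4**

There are an integer $T$ with $2^L\le T<5\cdot2^L$, sets $B_0=\emptyset,B_1,\dots,B_T$, sets $E_j$ disjoint from $B_j$, and variables $k_j\in E_j$ for $j<T$, with the following properties.

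i) $z_k(B_j)>0$ for $k\in B_j$. The derivative $\partial_k\Phi(z(B_j))$ is negative for $k\in E_j$ and positive for $k\notin B_j\cup E_j$.

ii) Every other element of $E_j$ has a higher level than $k_j$.

iii) $B_{j+1}\subseteq B_j\cup\{k_j\}$. If $B_{j+1}\subseteq B\subseteq B_j\cup\{k_j\}$, then $z_k(B)>0$ for all $k\in B_{j+1}$. If moreover $B\ne B_{j+1}$, then $z(B)$ has a negative component.

iv) $E_{j+1}$ is disjoint from $B_j\cup E_j$.

In addition:

v) All variables can be listed so that, for each initial segment $B$ of the list, $z(B)$ is positive on $B$ and the next variable, if there is one, has a negative derivative at $z(B)$.

*Proof:*

By Lemma 3 it suffices to work with $\zeta_k$ and $G_k$ in the limit system. We prove i)–iv) for the system of levels $0,\dots,p$ by induction on $p$, together with the following statement:

(∗) $E_T=\emptyset$. The values of $\nu_{p+1}$ at $B_0,\dots,B_T$ have modulus at least $1$, alternate in sign, and end with a positive value.

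For $p=0$ take $T=1$ and $E_0=B_1=\{u_0\}$. At $B_0$ we have $G_{u_0}=-8$, and at $B_1$ we have $u_0=4$. The values of $\nu_1$ are $-1,1$.

Let $(B_j,E_j)$, $0\le j\le T$, be the sequence for the levels below $p$. Put

$$H_1=\{a_p,b_p\},\qquad H_2=H_1\cup\{v_p\},\qquad H_3=H_2\cup\{w_p\},$$

where $H_3$ occurs only for odd $p$. Since $p$ is now the highest level, $\tau_p=0$. There are three relevant cases for the part of a set that lies in level $p$.

*Case 1: it is empty.* Then $y_p=0$ and $\delta_p=0$, and the lower levels are unaffected. We have

$$G_{a_p}=-8-10\nu_p,\qquad G_{b_p}=-8+10\nu_p,$$

and $G_k=1$ for the other variables of level $p$. If $\nu_p\ge1$, then $G_{a_p}<0<G_{b_p}$. If $\nu_p\le-1$, then $G_{b_p}<0<G_{a_p}$.

*Case 2: it is $\{a_p\}$.* Again $y_p=0$, and the lower levels are unaffected. Now $\zeta_{a_p}=\delta_p=\nu_p+\frac45$ and $G_{b_p}=-16$. The remaining $G_k$ of level $p$ equal $1$. Symmetrically, for $\{b_p\}$ we get $\zeta_{b_p}=-\nu_p+\frac45$ and $G_{a_p}=-16$.

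*Case 3: it is $H_i$.* Then $y_p=y^i$ and $\delta_p=\nu_p$, and $\zeta_k>0$ on $H_i$. The remaining $G_k$ of level $p$ are given by (3.1). If $i=\ell_p$, the lower levels are unaffected. If $i<\ell_p$, every lower $\tau_r$ receives an extra term $1$.

The new sequence consists of the following rows, in order.

| New set $B$ | New set $E$ | Value of $\nu_{p+1}$ |
|---|---|---|
| $B_j$ for $0\le j\le T$ | $E_j\cup\{a_p\}$ if $\nu_p>0$, and $E_j\cup\{b_p\}$ if $\nu_p<0$ | $-\nu_p$ |
| $B_T\cup\{a_p\}$ | $\{b_p\}$ | $\nu_p+\frac85$ |
| $H_i$ for $1\le i<\ell_p$ | $H_{i+1}\setminus H_i$ | $(-1)^i$ |
| $B_j\cup H_{\ell_p}$ for $0\le j\le T$ | $E_j$ | $\nu_p$ |

Within the first and last rows we keep the old $k_j$. At every other step $E$ has a single element. This gives ii).

Property i) follows from the three cases. For the third row, observe that all lower coordinates vanish, so that $\tau_r=1$ and $\nu_r=\pm1$ for the lower levels. By (3.3), every lower $G_k$ is then at least $-8+20-10>0$.

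Property iv) follows from the table, the induction hypothesis, and the alternation of $\nu_p$.

For (∗), the first row ends with a negative value, and the second row is positive. The third row alternates from $-1$ to $(-1)^{\ell_p-1}$. The fourth begins with $(-1)^p=(-1)^{\ell_p}$ and ends with a positive value. All these values have modulus at least $1$.

Property iii) is inherited within the first and last rows. The only other step that removes variables leads from $B_T\cup\{a_p\}$ to $H_1$. Consider an intermediate set $B\cup H_1$ with $\emptyset\ne B\subseteq B_T$. By Case 3, $\zeta$ is positive on $H_1$. We must find a negative $\zeta_k$.

Suppose that the limit system leaves some coordinate of some $y_r$, $r<p$, free, and take the largest such $r$. Then $\tau_r=1$. So $y_r$ minimizes a positive definite quadratic form plus $12u+21v+21w$ over a nonzero coordinate subspace. The minimum is negative, and hence so is a coordinate of $y_r$. This gives a negative $\zeta_k$.

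Otherwise $y_r=0$ and $\tau_r=1$ for all $r<p$. Take the lowest level $r$ that meets $B$. The set $B$ contains exactly one of $a_r,b_r$, and $|\nu_r|=1$. The equation of this variable is $12\pm10(\delta_r-\nu_r)=0$. It gives $\zeta_k=\pm\delta_r=\pm\nu_r-\frac65<0$. This proves iii).

The new length is $2T+\ell_p+1$, which lies between $2T$ and $2T+4$. The bounds on $T$ follow.

For v), list the levels from $L$ down to $0$. When level $p\ge1$ is reached, the higher levels are complete and do not affect it, and $\nu_p=(-1)^p$. List first the member of $\{a_p,b_p\}$ with $G_k<0$, then the other, then $v_p$, and then $w_p$ if it exists. Cases 1–3 give the required signs. End the list with $u_0$. ∎

## 4. A lower bound for index rules

We now replace each variable of $\Phi$ by a network. Fix $s\ge1$, and assign to each variable $k$ of level $p$ its own copy of the network $N_p$ from Lemma 2. We call this copy network $k$. The total number of leaves is

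$$m_0\le c_1(4L+1)L^5s^2. \tag{4.1}$$

Introduce a variable $x_e$ for each leaf, and for a weight $W>0$ define

$$F(x)=\min_\xi\Big\{\Phi(z)+\frac W2\sum_e(x_e-\xi_e)^2\Big\}. \tag{4.2}$$

The minimum is over all choices of a flow in every network, and $z_k$ is the value of the flow in network $k$. The minimizing $\xi$ is unique, and $\partial_eF=W(x_e-\xi_e)$.

The function $F$ is convex, quadratic and bounded below. Therefore $f=F-F(0)$ has the form (2.2). For $m>m_0$ we add terms $\frac12x_i^2$ in $m-m_0$ further variables. Their multipliers are zero, so no run ever frees them.

Call a set of leaves simple if its part in each network is simple.

**Lemma 5**

An integer $W$ of length polynomial in $m_0$ can be chosen so that the following holds. Let $J$ be simple, and let $B$ be the set of closed networks. Then $J$ is regular, and there are numbers $\hat z_k$ such that, for each leaf $e$ of network $k$,

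$$h_e(J)=\gamma_e(J)\hat z_k\quad(e\in J),\qquad g_e(J)=-W\gamma_e(J)\hat z_k\quad(e\notin J). \tag{4.3}$$

The number $\hat z_k$ has the sign of $z_k(B)$ if $k\in B$, and the sign of $-\partial_k\Phi(z(B))$ if $k\notin B$, whenever the quantity in question is nonzero.

*Proof:*

Minimize (4.2) over the free variables, with the others equal to zero. This gives $x_e=\xi_e$ on $J$. By Lemma 1, the unique best flow of value $z_k$ in network $k$ is $z_k\gamma(J)$. It remains to minimize

$$\Phi(z)+\frac W2\sum_k\rho_kz_k^2,$$

where $\rho_k$ is the number (2.3) for network $k$. This function has a unique minimizer $\hat z$, which proves regularity and (4.3).

The equations for $\hat z$ are

$$\partial_k\Phi(\hat z)=0\quad(k\in B),\qquad\hat z_k=-\kappa_k\partial_k\Phi(\hat z)\quad(k\notin B),$$

with $0<\kappa_k=1/(W\rho_k)\le m_0/W$. For $\kappa=0$ they have the unique solution $z(B)$. By Cramer's rule, $\hat z_k$ and $\partial_k\Phi(\hat z)$ are quotients of polynomials of degree at most one in each component of $\kappa$. Their rational coefficients have length polynomial in $L$. Signs that are nonzero at $\kappa=0$ therefore persist when $m_0/W\le2^{-\mathrm{poly}(L)}$. ∎

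Fix this $W$. The data $C,q$ arise from (4.2) by Gaussian elimination, so they are rational and of length polynomial in $m$.

Call $J$ a *starting set for phase $j$* if it is simple, its closed networks are exactly those of $B_j$, and it meets no other network. In particular, $\emptyset$ is a starting set for phase $0$. For $j<T$, the phase lasts until a further network closes.

**Lemma 6**

Suppose that a run is at a starting set for phase $j<T$. At any moment of the phase, let $P$ be the set of leaves freed since it began.

i) Before a further network closes, $V(J)=\emptyset$. The set $D(J)$ is nonempty and consists of those leaves of the networks in $E_j$ that are neither in $P$ nor bypassed with respect to $P$. A network in $E_j$ is closed for $J$ if and only if it is closed for $P$. The phase ends after at least one and at most $m_0$ deletions.

ii) If the network that closes is $k_j$, then the first set with $V(J)=\emptyset$ from that moment on is a starting set for phase $j+1$.

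*Proof:*

We maintain the following conditions until a further network closes. The set $J$ is simple, its closed networks are $B_j$, and it meets only networks of $B_j\cup E_j$. In the networks of $E_j$, the set $P$ is simple, contains the part of $J$ lying there, and has the same optimal flow.

Under these conditions, Lemmas 4 i) and 5 give $\hat z_k>0$ for $k\in B_j\cup E_j$ and $\hat z_k<0$ otherwise. By (4.3), $V(J)=\emptyset$. In a closed network every leaf outside $J$ is bypassed, so its multiplier is zero. Hence $D(J)$ is as stated, and it is nonempty by Lemma 1 ii).

An addition can remove only leaves with zero flow. By Lemma 1 iv), it changes neither the optimal flows nor the set of closed networks. A deletion inserts into both $J$ and $P$ a leaf that is not bypassed, so both remain simple. The leaves of $P\setminus J$ remain bypassed with respect to $J$, and Lemma 1 iv) shows that the flows and the closed networks still agree. Each deletion enlarges $P$, and each addition shrinks $J$. This proves i).

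Suppose that $k_j$ has just closed. Only additions are possible until $V(J)=\emptyset$, and they keep $J$ simple. During these additions the set $B$ of closed networks satisfies

$$B_{j+1}\subseteq B\subseteq B_j\cup\{k_j\}.$$

Indeed, Lemma 4 iii) gives $\hat z_k>0$ for $k\in B_{j+1}$. Only bypassed leaves can therefore be removed from these networks, and they stay closed.

Now let $V(J)=\emptyset$. A network with $\hat z_k<0$ cannot meet $J$. Otherwise Lemma 1 ii) would give a free leaf that is not bypassed, and this leaf would belong to $V(J)$.

By Lemma 4 iii), it follows that $B=B_{j+1}$. By Lemma 4 i), it follows that no network outside $B_{j+1}\cup E_{j+1}$ meets $J$. Finally, by Lemma 4 iv), the networks of $E_{j+1}$ did not meet $J$ when $k_j$ closed, and they do not meet it now. ∎

Thus, when $k_j$ closes, all work done on the competing networks is lost. The next lemma shows that a rule has little chance of closing one of those networks first.

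Let $\pi$ be a uniformly random numbering of the $m$ variables. Fix an index rule, its random string, a phase $j<T$, and the memory word and deletion count at the start of the phase. By Lemma 6 i), these data and $\pi$ determine the sequence of deletions in the phase. The sequence depends neither on the particular starting set nor on the additions, and no overwriting can occur.

**Lemma 7**

For fixed data as above, the probability over $\pi$ that the phase ends with the closing of a network other than $k_j$ is at most $(4L+1)2^{-s}$.

*Proof:*

Let $e_1,e_2,\dots$ be the leaves freed in the phase, and let $D_i$ be the set of candidates from which $e_i$ is chosen. By Lemma 6 i), $D_i$ is determined by $e_1,\dots,e_{i-1}$ and contains none of them, and $D_1\supseteq D_2\supseteq\cdots$.

Condition on $e_1,\dots,e_{i-1}$. Let $\lambda$ permute $D_i$ and fix all other variables. Replacing $\pi$ by $\pi\circ\lambda$ changes neither the sets $\pi(D_1),\dots,\pi(D_i)$ shown to the rule nor the numbers of $e_1,\dots,e_{i-1}$. The conditioning event is therefore preserved, and the rule returns the same number at step $i$. The leaf carrying that number changes from $e_i$ to $\lambda^{-1}(e_i)$. Consequently $e_i$ is conditionally uniform on $D_i$.

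The same distribution arises from the independent times $X_e$ of Section 2. Examine the leaves of the networks in $E_j$ in order of increasing time, and free each leaf that is not bypassed at its turn. By symmetry, the next freed leaf is again uniform among the candidates.

At time $\theta$, every leaf with $X_e\le\theta$ is free or bypassed. By Lemma 1 iv), a network closes in this process exactly when it becomes closed for $\{e\mid X_e\le\theta\}$.

Let $p$ be the level of $k_j$. All other members of $E_j$ have higher levels, by Lemma 4 ii). By Lemma 2, except with probability $|E_j|2^{-s}$, network $k_j$ is closed at time $\theta_p$ and none of the others is. ∎

We can now prove the main result.

**Theorem**

There is an absolute constant $c$ with the following property. For all integers $L\ge1$, $S\ge0$ and

$$m\ge cL^6(S+L)^2$$

there is a problem (2.1) with $m$ variables, positive semidefinite $C$, and rational data of length polynomial in $m$, such that:

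i) Some run ends after at most $m$ deletions and no additions.

ii) Let any index rule with $S$ bits of memory be given, and number the constraints uniformly at random, independently of the random string of the rule. With probability at least $1-2^{-L}$, every run of the rule makes at least $2^L$ deletions.

In particular, for fixed $0<\eta\le3/8$ and $S\le m^{1/2-\eta}$, the number of deletions in ii) is $2^{\Omega(m^{\eta/3})}$.

*Proof:*

Use the construction above with $s=4(S+L)+s_0$, where $s_0$ is a sufficiently large absolute constant. By (4.1), $m_0\le m$ if $c$ is large enough.

For i), close the networks one after another in the order of Lemma 4 v). By Lemmas 1 and 5, $V(J)$ stays empty, and the network under consideration contains a candidate until it closes. When all networks are closed, $D(J)$ is empty.

For ii), fix the random string. There are $T$ phases $j<T$ and $2^S$ memory words. It suffices to consider deletion counts less than $Tm_0$. By Lemma 7, the probability that a wrong network closes first for at least one of these combinations is at most

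$$T^2m_0\,2^S(4L+1)2^{-s}\le25c_1s^9\,2^{S+2L-s}\le 25c_1s^9\,2^{-s/4}\,2^{-L}\le2^{-L}.$$

Here we used $4L+1\le s$, $S+3L\le 3s/4$ and $s\ge s_0$.

Take a numbering for which this does not happen, and consider any run of the rule. Suppose it reaches a starting set for phase $j<T$ after at most $jm_0$ deletions. Whatever its memory word is at that moment, network $k_j$ closes first. By Lemma 6, the run reaches a starting set for phase $j+1$ after at least one and at most $m_0$ further deletions. By induction it makes at least $T\ge2^L$ deletions. Averaging over the random string proves ii).

For the last assertion take $L=\lfloor c'm^{\eta/3}\rfloor$ with a small constant $c'>0$. Then $L^6S^2\le c'^6m$ and $L^8\le c'^8m$. ∎

By averaging, each rule also has a fixed numbering on which it makes $2^L$ deletions with probability at least $1-2^{-L}$.

**Corollary**

The lower bound of the theorem holds for the following methods, provided that the stated choice is made by an index rule with $S$ bits of memory.

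i) The primal active set method started at $x=0$ with all bounds selected, including the nonnegative least squares method of Lawson and Hanson [11]. The rule chooses the constraint to be deleted.

ii) The dual active set method of Goldfarb and Idnani [10], applied to the strictly convex problem $\min\{\frac12\|y-\beta\|^2\mid R'y\le0\}$ with the real data $R,\beta$ of (2.2). The rule chooses the violated constraint to be added.

After a scaling that depends on the numbering, the theorem and both statements remain true if the rule is also told the order of its candidates by size of the multiplier, respectively of the violation.

*Proof:*

The methods in i) delete a constraint only at a feasible point $h(J)$. Otherwise they move from a feasible point towards $h(J)$ and add the constraints that stop the move. These satisfy $h_i(J)\le0$, so the methods perform runs.

In ii), imposing the constraints of $J$ as equations gives $y=\beta-Rh(J)$ with multipliers $h_i(J)$, $i\in J$. Since $R'y=-g(J)$, the violated constraints form $D(J)$. The method starts with $J=\emptyset$ and chooses a violated constraint only when its multipliers are nonnegative. It drops constraints by a ratio test on the multipliers, and so performs a run as in i).

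For the last assertion, there is a bound $Q$, polynomial in $m$, such that all nonzero $|g_i(J)|$ at regular sets lie between $2^{-Q}$ and $2^Q$. After numbering, substitute $x_i=2^{(2Q+1)i}\tilde x_i$. This preserves all signs, and hence all runs. The moduli of the nonzero $g_i$ now increase with the index, so their order gives the rule no further information. ∎

The degenerate value need not be the initial one. Introduce a variable $x_0\ge0$ and minimize

$$\tfrac12x_0^2-tx_0+\tfrac12\|Rx-\beta x_0\|^2,\qquad -1\le t\le1.$$

The set of all $m+1$ constraints is optimal for $t\le0$, and at $t=0$ only the bound on $x_0$ can be deleted. From then on the $x_0$-component of $h$ is positive, and the other components of $h$ and $g$ are positive multiples of those for (2.1).

The proof uses both the singularity of $C$ and the restriction on what the rule sees. A network can be closed in many ways, and all of them give the same multipliers. A rule that could inspect $J$ might use this freedom as additional memory. The theorem does not cover such rules, rules with a counter for every constraint, rules using the numerical values of the multipliers beyond their order, or simultaneous deletions. We also leave open whether it has an analogue for linear programs, where the number of selected constraints is constant.
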